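# Which Goal Did You Mean? Sharp Noise Thresholds for Self-Calibrating Interfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An interface that learns its decoder while inferring the user's goal can make a wrong goal look right. We determine when this can be prevented. In our model the user answers binary questions, and an unknown decoder from a known class reads each answer with error probability at most $\eta$. A signal depends on the current question only through the user's answer. The recording may otherwise adapt to the whole past, provided stored signals keep their meaning.

We prove that every decoder class has a sharp critical noise level for identifying the goal, and that this level is always $0$, $1/4$, $1/3$, or $1/2$. Half-planes, intervals, intervals with an endpoint at the origin, and half-lines attain the four values. At any positive noise below the critical level, the interface attains the capacity and dispersion of the binary symmetric channel without calibration. At or above it, no amount of calibration separates even two goals in the worst case.

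We also give the exact threshold for shortlists of every size. For affine decoders on $\mathbb R^d$ with $d\ge2$, the shortest reliable list has $d$ goals without noise and $\Theta_d((1-2\eta)^{-2+2/d})$ goals with noise. The results concern interaction counts, not computation.

## 1 Introduction

An unexpected neural signal has two explanations: the user wants something else, or the decoder is wrong. A self-calibrating interface fits a decoder for each candidate goal and prefers the goal that fits best. In closed loop this is delicate. Signals respond to what the interface has displayed, so a flexible decoder may keep explaining a goal that the user has abandoned.

*Let Me Change My Mind* (Anonymous, 2027) studies this ambiguity. Its identifiability criterion and cost formula assume finitely many known observation laws, which stay fixed during an episode. An interface designer usually has only a class of decoders, such as linear classifiers, and faces signal laws that change with feedback. We ask which decoder classes allow the goal to be separated from the recording, at what noise level, and at what cost.

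We make the assumption most favorable to evidence reuse: every stored signal keeps its meaning. Under this assumption we obtain three results.

1. **An exact threshold.** For every class and list size, a combinatorial rank and a finite linear program determine the critical noise (Theorem 1). When a single goal must be returned, only four values are possible (Theorem 2).
2. **An all-or-nothing cost.** At positive noise below the threshold, ignorance of the decoder costs $O(\log T)$ bits in $T$ rounds (Theorem 3). At the threshold, identification becomes impossible. For interval decoders, throughput falls from about $0.189$ bits per round to zero at $\eta=1/4$.
3. **The ambiguity of linear decoders.** With at least two features, affine decoders cannot guarantee a unique goal even without noise. We find the shortest reliable list exactly without noise, and up to constants with noise (Theorem 5).

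Neither standard notion of learnability decides the question. All four example classes have finite VC dimension and infinite Littlestone dimension.

## 2 Related Work

Joint inference of goal and decoder underlies calibration-free brain–computer interfaces (Kindermans et al., 2012; Grizou et al., 2014). Reddy et al. (2022) study unsupervised co-adaptation empirically. Interaction-grounded learning gives guarantees for an unknown feedback decoder under conditional independence and a fixed distribution (Xie et al., 2021). For independent samples, rejecting a false goal is a refutation problem in the sense of Vadhan (2017). Universal feedback codes handle unknown memoryless channels (Yavas and Tan, 2024). We know of no earlier characterization for general decoder classes with adaptive signals.

Our rank extends the mistake trees of Littlestone (1988). Its simplest case is the multi-branching dimension of Moran et al. (2023), applied to tuples of decoders. Guingona and Hill (2015) study related model-theoretic ranks.

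The linear program plays the role that symmetrizability plays for arbitrarily varying channels (Csiszár and Narayan, 1988; Hughes, 1997). Its constraints are no-signaling conditions (Popescu and Rohrlich, 1994). The bounds for affine decoders use the connection between convex hulls and discrepancy developed by Alon et al. (2021).

## 3 Model: Displays, Decoders, and Valid Memory

Let $\mathcal X$ be a signal space. Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ be a class of decoders containing a nonconstant function, and write $v$ for its VC dimension. The user has a goal $g\in[N]$, with $N\ge2$. A *display* $c\in\{0,1\}^N$ assigns an answer to every goal. Round $t$ has three steps.

1. The environment chooses a decoder $f_t\in\mathcal F$ and two signal laws $P_t^0,P_t^1$ satisfying
$$
f_t(x_s)=f_s(x_s)\quad(s<t),\qquad P_t^b\{x:f_t(x)\ne b\}\le\eta\quad(b=0,1).\tag{1}
$$
2. The interface, which sees only earlier displays and signals, draws a display $c_t$.
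3. The interface receives $x_t\sim P_t^{c_t(g)}$.

The environment represents the user and the recording together. It knows $g$ and the entire past, may randomize, and remembers its own random choices. A fixed decoder is a special case of (1). A constant display is a labeled calibration trial. Throughout, $\eta\in[0,1/2)$ is known. All random choices are discrete, which avoids measurability questions.

Call $\mathcal F$ **$(L,\eta)$-identifiable** if, for every $N$ and $\delta>0$, some interface with a finite horizon $T$ returns at most $L$ goals and omits $g$ with probability at most $\delta$. The guarantee must hold for every goal and every environment.

Closed-loop dependence is what makes the problem difficult. If signals were independent of all answers assigned to other goals, uniform convergence would give identification for every VC class and every $\eta<1/2$.

## 4 When Can the Goal Be Identified, and at What Cost?

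Fix $k\ge2$ competing goals, each with its own explanatory decoder. A tuple $\mathbf f\in\mathcal F^k$ assigns each signal a *pattern* $\mathbf f(x)\in\{0,1\}^k$. For $V\subseteq\mathcal F^k$, write
$$V[x,a]=\{\mathbf f\in V:\mathbf f(x)=a\}.$$

A *menu* $\mathcal A$ is a nonempty family of nonempty sets of patterns. Its rank on $V$ is defined recursively:

- The empty set has rank $-1$, and every nonempty set has rank at least $0$.
- $\operatorname{rk}_{\mathcal A}(V)\ge n+1$ if, for every $A\in\mathcal A$, some signal $x$ satisfies $\operatorname{rk}_{\mathcal A}(V[x,a])\ge n$ for all $a\in A$.

Rank is monotone in $V$. The menu is **sustainable** if $\operatorname{rk}_{\mathcal A}(\mathcal F^k)=\infty$. Informally, the environment can then choose $A\in\mathcal A$, produce a signal that admits every reading in $A$, and repeat this for as long as it likes.

Next consider laws $Q$ of triples $(A,e,a)$ with $A\in\mathcal A$, $e\in\{0,1\}^k$, and $a\in A$. Here $e$ lists the answers requested from the $k$ goals, and $a$ lists the decoded answers. For every index $i$, require
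$$
Q(A,e,a_i=\alpha)=2^{1-k}\,Q(A,e_i,a_i=\alpha)\quad\text{for all }A,e,\alpha,\tag{2}
$$
$$
Q(e_i=b,\ a_i\ne b)\le\eta/2\quad\text{for }b=0,1.\tag{3}
$$

Condition (2) says that the other requested answers are uniform and independent of $(A,e_i,a_i)$. Imposed for all $i$, it makes $e$ uniform and independent of $A$. Condition (3) says that each explanation meets the noise bound.

Let $\eta(\mathcal A)$ be the least value in $[0,1]$ for which these linear constraints are feasible. Define
$$
\eta_k(\mathcal F)=\min\bigl(\{1/2\}\cup\{\eta(\mathcal A):\mathcal A\text{ is sustainable}\}\bigr).
$$
There are finitely many menus for each $k$, so the minimum exists.

### 4.1 An exact threshold

**Theorem 1 (Critical noise).** *For every class $\mathcal F$, every $k\ge2$, and every $\eta\in[0,1/2)$, the class is $(k-1,\eta)$-identifiable if and only if $\eta<\eta_k(\mathcal F)$.*

*(a) Suppose $\eta<\eta_k$, and let $R$ be the sum of $\operatorname{rk}_{\mathcal A}(\mathcal F^k)$ over the unsustainable menus. Then $v\le R<\infty$, and independent uniform displays succeed with*
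$$T=O_{k,\eta}\Bigl((R+1)\bigl[(v+1)\log(R+2)+\log(N/\delta)\bigr]\Bigr).$$

*(b) Suppose $\eta\ge\eta_k$ and $N=k$. For every $T$ and $\varepsilon>0$ there are $k$ environments, one for each goal, such that under any interface their transcript laws all lie within total variation $\varepsilon$ of a common law.*

In case (b), every list of size $k-1$ omits some true goal with probability at least $1/k-\varepsilon$. Section 5 gives the controller, and Appendix A gives the proof.

The theorem also determines when a silent change of mind can be followed.

**Corollary 1 (Goal revision).** *If $\eta<\eta_2$, the goal can be recovered with probability $1-\delta$ from any fixed window of $T$ rounds in which it is constant and (1) holds, whatever happened earlier. If $\eta\ge\eta_2$, then after any fixed number of rounds with a known goal, no finite-horizon interface can distinguish keeping that goal from changing it with a positive worst-case advantage.*

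For the first statement, apply Theorem 1(a) to the window. For the second, treat each round with a known goal as a constant display and apply Theorem 1(b).

### 4.2 Four critical noise levels

For $k=2$, the patterns are the vertices of a square. Three kinds of menu matter:

- The *square menu* consists of the single set $\{0,1\}^2$.
- The *edge menu* consists of the four edges.
- A *corner menu* consists of two adjacent edges and the singleton containing the remaining vertex.

**Theorem 2 (Four-value classification).** *For every class, $\eta_2(\mathcal F)$ is given by the first applicable row below. All four values occur.*

| Condition | $\eta_2$ | Example |
|---|---|---|
| The square menu is sustainable | $0$ | Half-planes |
| The edge menu is sustainable | $1/4$ | Closed intervals in $\mathbb R$ |
| Some corner menu is sustainable | $1/3$ | Closed intervals with an endpoint at $0$ |
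| None of these | $1/2$ | Half-lines $(-\infty,\theta]$; any class of finite Littlestone dimension |

The general converse lets the decoder change on signals that have not yet been recorded. The examples do not need this freedom.

**Proposition 1 (Fixed decoders).** *Theorem 1(b) holds with a decoder drawn once and never changed in each of these cases:*

- *intervals, with $k=2$ and $\eta=1/4$;*
- *intervals with an endpoint at $0$, with $k=2$ and $\eta=1/3$;*
- *affine decoders on $\mathbb R^d$, with $k=d\ge2$ and $\eta=0$.*

Both results are proved in Appendix B.

### 4.3 Full throughput below the threshold

Let $H_2$ denote binary entropy, and let $z_\delta$ be the standard normal $(1-\delta)$-quantile.

**Theorem 3 (Capacity and dispersion).** *Fix $\mathcal F$, $k$, $\delta\in(0,1)$, and $0<\eta<\eta_k$. The largest number $N^*(T)$ of goals that can be reduced to a list of $k-1$ in $T$ rounds, with error at most $\delta$, satisfies*
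$$
\log_2N^*(T)=T\bigl(1-H_2(\eta)\bigr)-z_\delta\sqrt{T\eta(1-\eta)}\,\log_2\frac{1-\eta}{\eta}+O(\log T).\tag{4}
$$

The right side is also the fixed-length limit for a known binary symmetric channel with feedback (Polyanskiy et al., 2011). The decoder class affects only the remainder term.

Without noise, we can determine the dependence on the class up to a logarithmic factor.

**Theorem 4 (Noiseless cost).** *Let $\eta=0$, and suppose the square menu has finite rank $r$ on $\mathcal F^2$. Then $O(r+\log(N/\delta))$ rounds identify the goal. Error at most $1/3$ requires $\Omega(\log N+r/\log(r+2))$ rounds. Both constants are absolute.*

Appendix C proves Theorems 3 and 4.

### 4.4 Linear decoders and the size of the shortlist

Let $L_{\mathcal F}(\eta)$ be the least $L\ge1$ for which $\mathcal F$ is $(L,\eta)$-identifiable. It measures the ambiguity left for an independent confirmation channel to resolve. Put $\gamma=1-2\eta$.

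**Theorem 5 (Shortest reliable list).**

*(a) For each $\eta<1/2$, $L_{\mathcal F}(\eta)$ is finite if and only if $v<\infty$. In that case $L_{\mathcal F}(0)<2^{v+1}$ and $L_{\mathcal F}(\eta)\le C\,L_{\mathcal F}(0)\,\gamma^{-2}$, with $C$ absolute.*

*(b) For affine decoders $x\mapsto\mathbf 1\{\langle w,(x,1)\rangle\ge0\}$ on $\mathbb R^d$, with $d\ge2$,*
$$L_{\mathcal F}(0)=d,\qquad L_{\mathcal F}(\eta)=\Theta_d\bigl(\gamma^{-2+2/d}\bigr).$$

The proof is in Appendix D.

## 5 A Self-Calibrating Controller

A good fit is not enough to establish a goal, because the fitted decoder may exploit the closed loop. The controller therefore also checks that the answers assigned to *other* goals look independent of the fitted explanation.

For nonempty $V\subseteq\mathcal F^k$, define
$$
\Phi(V)=\sum_{\mathcal A\text{ unsustainable}}\operatorname{rk}_{\mathcal A}(V),\qquad
A_V(x)=\{a:V[x,a]\ne\emptyset,\ \Phi(V[x,a])=\Phi(V)\}.
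$$
Thus $\Phi$ is monotone with values in $\{0,\dots,R\}$, and $A_V(x)$ contains the readings of $x$ that use up no finite rank.

The controller has a block length $m$ and a tolerance $\zeta$, both set in Appendix A.1.

1. Show independent uniform displays for $R+1$ blocks of $m$ rounds.
2. At the start of each block, partition $\mathcal F^k$ into *cells* according to the patterns on all earlier signals.
3. For each set of $k$ goals $g_1<\dots<g_k$, put $e_t=(c_t(g_1),\dots,c_t(g_k))$. Call $g_i$ *plausible in this set* if some $f\in\mathcal F$ passes the following test. For every block and every cell $V$ at its start, the empirical law of $(A_V(x_t),e_t,f(x_t))$ over the block satisfies (2) and (3) for index $i$, each up to additive error $\zeta$.
4. Return the goals that are plausible in every set containing them.

Noise hides which cell contains the relevant decoders, so the controller tests every cell. Holding the cells fixed within each block keeps the number of tests polynomial in the horizon.

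## 6 Discussion and Limitations

For finite, stable models, Anonymous (2027) shows how valid retained evidence can lower the cost of a decision. Here all stored evidence stays valid, yet it does not move the critical noise level. Signals can keep arriving where the stored evidence leaves the decoder undetermined.

These are worst-case results. In the geometric examples, the environment places signals ever closer to decision boundaries. A margin assumption would exclude those environments. We also assume binary answers and no direct effect of the rest of the current display on the signal.

For decoders that never change, all our upper bounds apply, but we prove matching impossibility only in the cases of Proposition 1. Theorem 4 leaves a logarithmic gap. The controller is not claimed to be computationally efficient.

## 7 Conclusion

In this closed-loop model, the decoder class sets a noise threshold for separating the goal from the recording, and that threshold takes one of four values. Below it, self-calibration preserves the full information rate. At or above it, a worst-case guarantee requires a shortlist, independent confirmation, or further assumptions on the signals.

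## A Proof of the Exact Threshold

Say that a menu *offers* a set $B$ if one of its members contains $B$. Induction on rank gives two facts used below.

- If a sustainable menu offers every member of a menu $\mathcal B$, then $\mathcal B$ is sustainable.
- Projecting a sustainable menu onto a subset of its coordinates preserves sustainability.

Also, $\eta(\mathcal A)=0$ exactly when $\mathcal A$ contains the full cube $\{0,1\}^k$. Indeed, zero noise forces $a=e$, and $e$ is uniform given $A$. Conversely, $a=e$ is feasible on the cube.

### A.1 Proof of Theorem 1(a): achievability

Since $\eta_k>0$, the menu consisting of the cube is unsustainable. A shattered set of size $n$ gives this menu rank at least $n$. Hence $v\le R<\infty$.

**Lemma 1.** *For nonempty $V$, the family $\mathcal A_V=\{A_V(x):x\in\mathcal X\}\setminus\{\emptyset\}$ is either empty or sustainable.*

*Proof.* Otherwise its rank $n$ on $V$ is finite and is one of the summands of $\Phi(V)$. All summands are monotone, so a restriction that preserves $\Phi$ preserves each of them. Thus $V[x,a]$ has $\mathcal A_V$-rank $n$ whenever $a\in A_V(x)$. The definition of rank now gives $\operatorname{rk}_{\mathcal A_V}(V)\ge n+1$, a contradiction. □

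**Choice of tolerance.** Take any menu with $\eta(\mathcal A)>\eta$. Every law on its triples violates some constraint in (2)–(3). By compactness, the largest violation has a positive minimum over these laws. Choose $\zeta>0$ smaller than this minimum for all such menus. There are finitely many menus, so $\zeta$ depends only on $k$ and $\eta$.

**The list has at most $k-1$ goals.** Suppose that $k$ goals are returned. Each is plausible in the set they form. Let $\mathbf f$ be the tuple of decoders witnessing this.

The cells containing $\mathbf f$ at the $R+2$ block boundaries are nested and nonempty. Hence $\Phi$ has the same value at both ends of some block. Let $V$ and $V'$ be the cells at its start and end. For every round $t$ of the block,
$$V'\subseteq V[x_t,\mathbf f(x_t)]\subseteq V,$$
so $\mathbf f(x_t)\in A_V(x_t)$.

The empirical law of $(A_V(x_t),e_t,\mathbf f(x_t))$ is therefore a law on the triples of $\mathcal A_V$. It satisfies every constraint up to $\zeta$. But Lemma 1 gives $\eta(\mathcal A_V)\ge\eta_k>\eta$, contradicting the choice of $\zeta$.

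**The true goal is returned.** Use $f=f_T$ as its witness. By (1), $f_T(x_t)=f_t(x_t)$ for every $t$.

Fix a block and condition on the past at its start. Fix a cell $V$ and a set of $k$ goals in which the true goal has index $i$. Given the past and the environment's current choice, $e_{t,-i}$ is uniform and independent of $(e_{t,i},x_t)$. Hence, for all $A,b,\alpha,u$, the variables
$$
\mathbf 1\{A_V(x_t)=A,\ e_{t,i}=b,\ f_t(x_t)=\alpha\}\,\bigl(\mathbf 1\{e_{t,-i}=u\}-2^{1-k}\bigr)
$$
are martingale differences bounded by one. Likewise, $\mathbf 1\{e_{t,i}=b,\ f_t(x_t)\ne b\}-\eta/2$ has nonpositive conditional mean.

By Azuma's inequality, each constraint fails by more than $\zeta$ with probability at most $2e^{-m\zeta^2/2}$. By Sauer's lemma, each block has at most $(T+1)^{vk}$ cells. The total failure probability is at most
$$C_k(R+1)N^{k}(T+1)^{vk}e^{-m\zeta^2/2}.$$
With $T=(R+1)m$ and $v\le R$, this is at most $\delta$ for some $m=O_{k,\eta}((v+1)\log(R+2)+\log(N/\delta))$. □

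### A.2 Proof of Theorem 1(b): impossibility

Since $\eta_k\le\eta<1/2$, some sustainable menu $\mathcal A$ has a law $Q$ satisfying (2)–(3). Fix a large integer $m$. List each member of $\mathcal A$ exactly $m$ times, obtaining $A_1,\dots,A_D$.

At the start of round $t$, each process below holds a set $V\subseteq\mathcal F^k$ of rank at least $(T-t+1)D$, whose members agree on all earlier signals. Initially $V=\mathcal F^k$.

For each such $V$ and $t$, fix a tree as follows. Its nodes at depth $j$ are the words $w\in A_1\times\dots\times A_j$. The root carries $V$. Each internal node carries a set $V_w$ and a signal $x_w$, and its children carry $V_{wa}=V_w[x_w,a]$. By the definition of rank, we can choose the signals so that every $V_w$ has rank at least $(T-t+1)D-|w|$.

**Reference process.** Given the display $e$, draw $(A,a)\sim Q(\cdot\mid e)$. Choose $j$ uniformly among the $m$ levels with $A_j=A$, and choose a uniform node $w$ at depth $j-1$. Emit $x_w$ and move to $V_{wa}$. This process does not refer to a true goal.

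**Environment for goal $i$.** Before the display, draw a uniform leaf $\beta=(\beta_1,\dots,\beta_D)$, conditioned on the following event: for each $A\in\mathcal A$, every pattern of $A$ occurs at some level with $A_j=A$. This event has probability tending to one as $m\to\infty$. Let $f_t$ be the $i$th component of a fixed member of $V_\beta$.

Define $P_t^b$ by these steps:

1. Draw $(A,\alpha)$ from the law of $(A,a_i)$ under $Q(\cdot\mid e_i=b)$.
2. Choose $j$ uniformly among the levels with $A_j=A$ and $\beta_{j,i}=\alpha$.
3. Emit $x_w$, where $w=(\beta_1,\dots,\beta_{j-1})$.

After the round, the environment knows the whole display $e$. It draws $a\sim Q(\cdot\mid A,e,a_i=\alpha)$ and moves to $V_{wa}$. The conditioning event has positive probability by (2).

**The environment satisfies (1).** By construction, $f_t(x_w)=\alpha$. So (3) gives the noise bound for every permitted $\beta$. All later decoders are $i$th components of members of $V_{wa}\subseteq V$. They therefore agree with $f_t$ on earlier signals, and they take the value $a_i=\alpha$ at $x_w$.

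**Comparison with the reference.** By (2), the pair $(A,a)$ has exactly the law $Q(\cdot\mid e)$. Given $(A,\alpha)$, the node $w$ is independent of $a$. It remains to compare the laws of $w$. The argument is an approximate, finite version of selecting an "extra head" (Holroyd and Peres, 2005).

Let $q\ge2^{-k}$ be the fraction of patterns in $A$ whose $i$th entry is $\alpha$. Under the unconditioned uniform law $U$ on leaves, the number $n(\beta)$ of eligible levels is $\operatorname{Bin}(m,q)$. On eligible pairs $(\beta,j)$, compare the weights
$$\frac{U(\beta)}{n(\beta)}\qquad\text{and}\qquad\frac{U(\beta)}{mq}.$$
Their $\ell_1$ distance is at most $\mathbb E|1-n(\beta)/(mq)|\le(mq)^{-1/2}$.

The first weights differ from the environment's law by $o(1)$, which accounts for the conditioning on $\beta$. Under the second weights, $w$ has exactly the reference law, because $\beta_j$ is independent of the preceding entries.

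Thus, for every $V$ and $e$, the law of the signal and next set is within $o(1)$ of the reference law. The error depends only on $k$ and $m$. Couple the two processes round by round with the same interface randomness, and take $m$ large enough that the $T$ errors sum to at most $\varepsilon$. □

## B The Four Values

### B.1 Proof of Theorem 2: classification

**Feasible laws.** For the square menu, take $a=e$. On an edge, let the varying coordinate of $a$ copy the corresponding coordinate of $e$. On a singleton, $a$ is fixed. Mixtures of these rules satisfy (2).

Choose uniformly among the four edges. For each $i$ and $b$, exactly one edge fixes $a_i=1-b$, so the noise is $1/4$. Choose instead uniformly among the three members of a corner menu. Each coordinate is copied once, fixed at $0$ once, and fixed at $1$ once, so the noise is $1/3$.

**Lower bounds.** Let $Q$ be feasible for an arbitrary menu at noise $\eta$. Put
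$$\epsilon_i^b(A)=Q(a_i\ne b\mid A,e_i=b).$$
Each of these four quantities has mean at most $\eta$ over $A$. If a pattern $u$ is missing from $A$, then $a\ne u$. Conditioning on $e=u$ and using (2) gives
$$\epsilon_1^{u_1}(A)+\epsilon_2^{u_2}(A)\ge1.\tag{5}$$

*The square is not offered.* Every $A$ misses a pattern, so the four quantities sum to at least one. Hence $\eta\ge1/4$.

*Some edge is not offered.* By symmetry, let it be $\{01,11\}$. Every $A$ misses one of these patterns, so (5) gives $\epsilon_1^0+\epsilon_1^1+\epsilon_2^1\ge1$. Hence $\eta\ge1/3$.

*No corner menu is offered in full.* If some vertex is not offered, (5) gives $\eta\ge1/2$. Otherwise no two adjacent edges are offered. There is then a coordinate, say the first, along which no edge is offered.

On each $A$, the entry $a_1$ is therefore a function of $a_2$. By (2), the law of $a_2$ given $(A,e)$ does not depend on $e_1$, so neither does the law of $a_1$. Thus $\epsilon_1^0+\epsilon_1^1=1$, and $\eta\ge1/2$.

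A menu offered in full by a sustainable menu is itself sustainable. These bounds therefore give the table.

### B.2 Proof of Theorem 2: examples

**Half-planes.** Use the decoders $\mathbf 1\{x_1\le\theta_1\}$ and $\mathbf 1\{x_2\le\theta_2\}$. If $(\theta_1,\theta_2)$ ranges over an open rectangle, its center splits it into four open rectangles, one for each pattern. The square menu is sustainable.

**Intervals.** Use $[\theta_1,\theta_3]$ and $[\theta_2,\theta_4]$, with $\theta_s\in(2s,2s+1)$. Bisecting the range of each of the four endpoints gives one of the four edges, and this can be repeated indefinitely.

To bound the square rank, take pattern $11$ at the first signal $x$ and pattern $10$ at the next signal $x'$. The first decoder is now $1$ between $x$ and $x'$, and the second is $0$ beyond $x'$. No signal on that side of $x$ admits four patterns. One further pattern $10$ excludes the other side. The square rank is at most three.

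**Intervals with an endpoint at $0$.** Use $[\theta_1,0]$ and $[0,\theta_2]$, with $\theta_1\in(-2,-1)$ and $\theta_2\in(1,2)$. Bisection gives the two edges through $00$, and the origin gives $11$. This corner menu is sustainable.

A signal admitting the edge $\{01,11\}$ must be nonzero. After pattern $11$ there, the two intervals lie on the same side of the origin and are nested. They cannot then show both $01$ and $10$. The edge menu has rank at most two.

**Half-lines and Littlestone classes.** Every corner menu offers $01$ and $10$, and two nested half-lines cannot show both. Finally, each of the three kinds of menu offers an edge. A sustainable edge gives arbitrarily deep Littlestone trees in its varying coordinate. □

### B.3 Proof of Proposition 1

Use the parametrizations above, with $\mathbf 1\{x_i\le\theta_i\}$ and $\theta_i\in(0,1)$ for the $d$ affine decoders. Each parameter belongs to one goal and has a *current range*, initially its whole range. The signal law selects parameters independently of the answer:

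- For intervals, it selects one of the four endpoints uniformly.
- For intervals with an endpoint at $0$, it selects $\theta_1$, selects $\theta_2$, or emits the origin, each with probability $1/3$.
- For affine decoders, it selects all $d$ parameters, one for each signal coordinate.

Divide the current range of each selected parameter into $m$ equal parts. The reference process emits a uniform interior division point. Once the display is known, it replaces the range by the adjacent part on which the owner's decoder gives the owner's requested answer.

In the environment for goal $i$, that goal's parameters are drawn at the start, as midpoints of independent uniform cells in a subdivision into $m^T$ parts. This fixes the decoder. When one of these parameters is selected, emit the endpoint of its part that decodes to the requested answer, and make that part the current range. Handle the other goals' parameters by the reference rule.

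At each use, the part containing an owned parameter is conditionally uniform. The emitted endpoint is interior with probability $1-1/m$, and on that event the step has the reference law. The transcripts are therefore within total variation $T/m$ of the reference.

Given the decoder, an error occurs only when the selected move fixes its value at the wrong answer. For either answer, this has probability $1/4$, $1/3$, and $0$ in the three cases. □

## C Interaction Cost

### C.1 Proof of Theorem 3

Write $B(T,\rho)=\sum_{j\le\rho}\binom Tj$. By the Berry–Esseen theorem, a quantile of $\operatorname{Bin}(T,\eta)$ at level $1-\delta+O(1/T)$ is
$$\rho=T\eta+z_\delta\sqrt{T\eta(1-\eta)}+O(1).$$
For such $\rho$ we have $\log_2B(T,\rho)=TH_2(\rho/T)+O(\log T)$. Taylor expansion shows that $T-\log_2B(T,\rho)$ equals the right side of (4).

**Converse.** This is the sphere-packing argument. Fix a nonconstant decoder and one signal of each label, and flip answers independently with probability $\eta$. Fix the interface's randomness.

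For each goal, noise sequences correspond bijectively to signal sequences. On average over goals, at most $(k-1)2^T/N$ sequences put that goal on the list. The total probability of the $s$ most likely noise sequences, interpolated linearly, is concave and increasing in $s$. These sequences are the ones of lowest Hamming weight.

Let $\rho$ be the $(1-\delta)$-quantile. If $(k-1)2^T/N\le B(T,\rho-1)$, Jensen's inequality makes the average success probability smaller than $1-\delta$. This proves the upper bound in (4).

**Achievability.** The first stage uses list decoding (Elias, 1957). Put $n=T-\lceil K\log T\rceil$ for a large constant $K$. Let $\rho$ be the $(1-\delta+1/T)$-quantile of $\operatorname{Bin}(n,\eta)$, and set $N=\lfloor2^n/B(n,\rho)\rfloor$.

Among $N$ independent uniform words of length $n$, a given Hamming ball of radius $\rho$ contains at least $n$ words with probability at most $1/n!$. Since $2^n/n!<1$ for $n\ge4$, some codebook has fewer than $n$ words in every such ball.

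Display this codebook for $n$ rounds. Keep the goals whose words lie within distance $\rho$ of $(f(x_1),\dots,f(x_n))$ for some $f\in\mathcal F$. By Sauer's lemma, at most $n(n+1)^v$ goals remain, whatever the signals were.

By (1), the number of disagreements between $f_n$ and the true word is stochastically dominated by $\operatorname{Bin}(n,\eta)$. So the true goal is lost with probability at most $\delta-1/T$.

Now apply Theorem 1(a) to the remaining goals, with error $1/T$. It needs $O(\log T)$ rounds, which are available when $K$ is large. □

### C.2 Proof of Theorem 4

**Upper bound.** Use independent uniform displays. Call a goal *consistent* if some decoder matches all its requested answers. The true goal is always consistent.

For each pair of goals, let $V_t\subseteq\mathcal F^2$ contain the decoder pairs matching their answers before round $t$. If $V_t$ is nonempty, some pattern $u_t$ gives $V_t[x_t,u_t]$ a smaller square rank than $V_t$. Choose it as a function of $(V_t,x_t)$. If $V_t$ is empty, put $u_t=00$.

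Let $n_i$ count the rounds in which goal $i$ of the pair was assigned the answer $u_{t,i}$. Return a consistent goal whose count is smaller than its opponent's in every pair with another consistent goal, if there is one.

Let goal 1 be true and goal 2 a rival. The rival's answer is a fair coin given the past, the signal, and the true answer. Hence $n_2\sim\operatorname{Bin}(T,1/2)$, and $\Pr(n_2\le T/4)\le e^{-T/8}$.

If the rival stays consistent, both answers match $u_t$ in at most $r$ rounds, since each such round lowers the rank. Each match for goal 1 is a match for both with conditional probability $1/2$. For $T\ge16r$,
$$
\Pr(n_1>T/4,\ \text{rival consistent})\le\Pr\bigl(\operatorname{Bin}(\lceil T/4\rceil,1/2)\le r\bigr)\le e^{-T/32}.
$$
A union bound over rivals gives error at most $2Ne^{-T/32}$.

**Lower bound.** An environment using two fixed signals limits the average success probability to $2^T/N$. This gives the term $\Omega(\log N)$.

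For the other term, restrict to two goals. Put $m=\lceil\log_2(8T+1)\rceil$ and suppose $r\ge Tm$. In each round use the tree of Appendix A.2 for the square menu, with depth $m$.

The environment for goal $i$ draws a binary subtree. At each node it keeps one child with $a_i=0$ on the left and one with $a_i=1$ on the right, choosing both uniformly and independently. Order the $2^m-1$ internal nodes by in-order traversal.

Every leaf except the two extreme ones lies between consecutive internal nodes $w<w'$. Both are its ancestors, and its $i$th decoders take value $1$ at $x_w$ and $0$ at $x_{w'}$. Draw such a leaf uniformly and take one of these decoders as $f_t$. Emit $x_w$ for answer $1$ and $x_{w'}$ for answer $0$. After the round, move to the child of the emitted node indexed by the display. As in Appendix A.2, this satisfies (1).

For either answer, the emitted node is uniform on all but one of the internal nodes. Its law is thus within $1/(2^m-1)$ of uniform on the subtree's internal nodes. Averaged over subtrees, that uniform law picks depth $j$ with probability proportional to $2^j$, and then a uniform node at depth $j$ of the original tree. This law depends on neither $i$ nor the answer.

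Both transcript laws are therefore within $1/8$ of a common law, and one goal has error at least $3/8$. Error at most $1/3$ forces $T\lceil\log_2(8T+1)\rceil>r$. □

## D Shortlists and Discrepancy

Use labels $\pm1$ in this appendix. For a pattern set $A$, let $J$ be the set of coordinates that are nonconstant on $A$, and define
$$\operatorname{disc}(A)=\min_{\sigma\in\{\pm1\}^k}\max_{a\in A}\Bigl|\sum_{i\in J}\sigma_ia_i\Bigr|.$$

**Lemma 2.** *If $\eta(\mathcal A)\le\eta$, then $\gamma k\le\max_{A\in\mathcal A}\operatorname{disc}(A)$.*

*Proof.* Take a feasible $Q$ and condition on $A$. By (2), the vector $z(e)=\mathbb E[a\mid A,e]$ has $i$th entry depending only on $e_i$. Hence, for every $\sigma$,
$$\sum_i\mathbb E[a_ie_i\mid A]=\tfrac12\langle\sigma,\ z(\sigma)-z(-\sigma)\rangle.$$
Both $z(\sigma)$ and $z(-\sigma)$ lie in the convex hull of $A$, and they agree outside $J$. For a minimizing $\sigma$, the right side is at most $\operatorname{disc}(A)$. Average over $A$ and use $\mathbb E[a_ie_i]\ge\gamma$, which follows from (3). □

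We use three published results.

**(F1)** If $A\subseteq\{\pm1\}^k$ has VC dimension at most $p$, with $p\ge1$, then $\mathbb E_\sigma\max_{a\in A}|\langle\sigma,a\rangle|\le C\sqrt{pk}$ for uniform $\sigma$ (Vershynin, 2018, Section 8.3).

**(F2)** A set system on $k$ points with shatter function $O(n^D)$, where $D>1$, has a two-coloring of discrepancy $O(k^{1/2-1/(2D)})$ (Matoušek, 1995).

**(F3)** For $D\ge1$ and $0<\gamma\le1$, there are $k\ge c_D\gamma^{-2D/(D+1)}$ points in $\mathbb R^D$ whose set $A$ of affine sign patterns satisfies $\max_{a\in A}\langle u,a\rangle\ge\gamma\|u\|_1$ for every $u\in\mathbb R^k$. This is the lower bound on the $\gamma$-VC dimension of half-spaces in Alon et al. (2021).

By Theorem 1, for $k\ge2$ we have $L_{\mathcal F}(\eta)\ge k$ exactly when some sustainable menu on $k$ coordinates has $\eta(\mathcal A)\le\eta$.

### D.1 Proof of Theorem 5(a)

If $v=\infty$, every cube is sustainable, so no finite list suffices.

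If $v<\infty$, take $k=2^{v+1}$. Were the cube's rank at least $v+1$, we could follow a branch giving the $k$ coordinates all distinct label words of length $v+1$. Its signals would be shattered. Hence $L_{\mathcal F}(0)<2^{v+1}$.

Now let $A$ belong to a sustainable menu on any number $k$ of coordinates. If $A$ shatters $j\ge2$ coordinates, the $j$-cube is sustainable and $L_{\mathcal F}(0)\ge j$. Thus $A$ has VC dimension at most $L_{\mathcal F}(0)$. Whenever $L_{\mathcal F}(\eta)\ge k$, Lemma 2 and (F1) give $\gamma k\le C\sqrt{L_{\mathcal F}(0)\,k}$. □

### D.2 Proof of Theorem 5(b): upper bounds

**Lemma 3.** *Let $A\subseteq\{\pm1\}^{d+1}$ have no constant coordinate, and suppose $A\cup(-A)$ is the whole cube. Then $\{A\}$ is not sustainable for affine decoders on $\mathbb R^d$.*

*Proof.* Suppose its rank exceeds $|A|$. Follow a branch that uses each $a\in A$ once, at a signal $x_a$. Some further signal $x$ still admits every pattern of $A$.

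On finitely many signals, an affine decoder can be perturbed so that all its inequalities are strict. So for each $i$ there are two weight vectors with strict sign $a_i$ at every $x_a$ and opposite strict signs at $x$. A convex combination $w_i$ of them satisfies
$$\langle w_i,(x,1)\rangle=0,\qquad a_i\langle w_i,(x_a,1)\rangle>0\quad(a\in A).$$

The $d+1$ vectors $w_i$ lie in a $d$-dimensional space, so $\sum_i\lambda_iw_i=0$ for some $\lambda\ne0$. After possibly replacing $\lambda$ by $-\lambda$, some $a\in A$ has $\lambda_ia_i\ge0$ for all $i$. Then $\sum_i\lambda_i\langle w_i,(x_a,1)\rangle>0$, a contradiction. □

In particular, the $(d+1)$-cube is unsustainable. Together with Proposition 1, this gives $L_{\mathcal F}(0)=d$.

Let $A$ belong to a sustainable menu on $k$ coordinates, with $J\ne\emptyset$. Put $B=A|_J\cup(-A|_J)$. By Lemma 3, $B$ has VC dimension at most $d$.

Fix $j\in J$ and let $B^+=\{a\in B:a_j=1\}$. If $B^+$ shatters a set of coordinates, then by symmetry $B$ shatters that set together with $j$. So $B^+$ has VC dimension at most $d-1$. Since $B=B^+\cup(-B^+)$, it suffices to bound $|\langle\sigma,a\rangle|$ over $B^+$.

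For $d\ge3$, apply Sauer's lemma and (F2) to $J$ and the sets $\{i:a_i=1\}$, $a\in B^+$. This gives
$$\operatorname{disc}(A)\le C_d\,k^{1/2-1/(2d-2)}.\tag{6}$$

For $d=2$ we prove (6) directly. Flip coordinates so that $B^+$ contains the all-minus vector. Since its VC dimension is at most one, the sets $S_i=\{a\in B^+:a_i=1\}$ are pairwise nested or disjoint. Arrange the coordinates in a forest by inclusion, breaking ties by index and isolating those with $S_i=\emptyset$. Each nonempty set $\{i:a_i=1\}$ is then a path starting at a root.

Assign signs by parity of depth, and list the coordinates with parents before children. Reversing the signs on a suitable initial segment of this list makes their total at most one in absolute value. Each root path now consists of at most two alternating runs, so its sum is at most two in absolute value. Hence $|\langle\sigma,a\rangle|\le5$ for all $a\in B^+$, which proves (6).

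Lemma 2 and (6) give $k\le C_d'\gamma^{-2+2/d}$ whenever $L_{\mathcal F}(\eta)\ge k$.

### D.3 Proof of Theorem 5(b): the noisy lower bound

Apply (F3) with $D=d-1$. It gives $k\ge c_d\gamma^{-2+2/d}$ points $y_i\in\mathbb R^{d-1}$ and their pattern set $A$. If $k<2$, the desired bound is immediate.

By separation, the convex hull of $A$ contains $[-\gamma,\gamma]^k$. For each $e\in\{\pm1\}^k$, choose a law on $A$ with mean $\gamma e$. With $e$ uniform, these laws satisfy (2)–(3). Thus $\eta(\{A\})\le\eta$.

It remains to show that $\{A\}$ is sustainable. Put $n_i=(y_i,1)\in\mathbb R^d$. For $p\in\mathbb R^d$, consider the tuple of decoders
$$f_{i,p}(x)=\operatorname{sign}\langle n_i,x-p\rangle,\qquad i=1,\dots,k.$$
Every $a\in A$ equals $(\operatorname{sign}\langle n_i,z\rangle)_i$ on a nonempty open cone of vectors $z$.

Suppose $p$ ranges over a nonempty open set $U$, and choose any $x\in U$. Each pattern $a\in A$ then occurs at $x$ for a nonempty open subset of parameters in $U$. The step can be repeated indefinitely, so $\{A\}$ is sustainable. Theorem 1 gives $L_{\mathcal F}(\eta)\ge k$. □
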